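# Log-Concavity for Generalized Spanning Forests of Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized spanning converging forests of a signed digraph may contain negative cycles. In the work of Sun and Zhang, such a cycle has weight $2$ in the signed forest matrix theorem and weight $1$ in the sampling algorithm GSCF. We ask how much weight a negative cycle can carry before the classical regularity of spanning forests is lost, and show that these two values are exact thresholds. Give each negative cycle weight $\lambda\ge0$, and let $f_k$ be the total weight of the forests with $k$ edges. The sequence $(f_k)$ is log-concave for every signed digraph if and only if $\lambda\le2$. In that range it satisfies $f_k^2\ge(1+1/k)f_{k-1}f_{k+1}$, and log-concavity holds coefficientwise in the edge weights. Newton's inequalities hold for every signed digraph if and only if $\lambda\le1$, and the same is true of negative association of the roots. The positive results allow an arbitrary weight in the stated range on each individual cycle, so they require no determinant formula.

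## 1. Introduction

For an unsigned digraph with $n$ nodes and Laplacian $L$, the coefficient $f_k$ of $t^k$ in $\det(I+tL)$ counts the spanning converging forests with $k$ edges, or equivalently with $n-k$ roots. Although $L$ may have complex eigenvalues, Holtz (2005) proved that these numbers obey Newton's inequalities:

$$
f_k^2\ge\Big(1+\frac1k\Big)\Big(1+\frac1{n-k}\Big)f_{k-1}f_{k+1},\qquad 1\le k<n. \tag{1}
$$

In particular, the number of roots of a random forest has a unimodal distribution.

Sun and Zhang (2026) study the forest matrix $Q=(I+L)^{-1}$ of a signed digraph through the set $\mathcal F$ of its generalized spanning converging forests. Two measures on $\mathcal F$ appear in their work. The entries of $Q$ are described by the weight $2^{n^-(\phi)}$, where $n^-(\phi)$ is the number of negative cycles of $\phi$. Their algorithm GSCF samples $\mathcal F$ uniformly. Both measures belong to the family $\lambda^{n^-(\phi)}$, which suggests a question:

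*For which $\lambda$ are the roots of a generalized forest as regular as those of an ordinary forest?*

The standard theorems do not answer it. A signed Laplacian need not be an M-matrix or have real spectrum, and the forest matrix theorem does not describe the uniform measure. Nor is $\mathcal F$ a matroid: if $(1,2),(2,1)$ is a positive cycle, the forest $\{(1,2)\}$ cannot be extended by an edge of the forest $\{(1,3),(2,1)\}$.

We answer the question as follows.

(i) We prove a two-forest theorem for cycle weights in $[0,2]$. Given the union of two independent forests, their roots are divided between them as they would be in a mixture of disjoint unions of cycles.

(ii) For cycle weights in $[0,2]$, we deduce that $f_k^2-f_{k-1}f_{k+1}$ has nonnegative coefficients as a polynomial in the edge weights. For cycle weights in $[0,1]$, we deduce that the roots are negatively associated. The latter result applies to the output of GSCF.

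(iii) For cycle weights in $[0,\lambda]$ with $1\le\lambda\le2$, we prove

$$
f_k^2\ge\Big(1+\frac1k\Big)\frac{n-k+1}{n-k-1+\lambda}\,f_{k-1}f_{k+1}.
$$

At $\lambda=1$ this is (1). At $\lambda=2$ it gives a counterpart of Holtz's theorem for real diagonally dominant matrices with nonnegative diagonal. At both endpoints the constant is optimal for all $n$ and $k$.

(iv) We show that log-concavity can fail for every $\lambda>2$, and that (1) and negative association can fail for every $\lambda>1$.

## 2. Related Work

Forest expansions of signed and voltage Laplacians go back to Zaslavsky (1982) and Chaiken (1982). Kassel and Kenyon (2017) extended Wilson's algorithm to arbitrary cycle weights in $[0,1]$. The roots of an ordinary random forest form a determinantal process (Avena & Gaudillière, 2013). On undirected graphs they are strongly Rayleigh, and hence negatively associated (Borcea et al., 2009). That argument uses the symmetry of $L$.

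The closest earlier results concern M-matrices. Holtz's proof of (1) builds on James et al. (1998), who reduce inequalities between generalized matrix functions to finitely many test matrices. Brändén and Huh (2020) proved that the multivariate characteristic polynomial of an M-matrix is Lorentzian, and Fang and Ma (2026) place such polynomials in the theory of Gårding polynomials. In our terms, these results treat the case in which every cycle has weight zero.

A recent preprint (arXiv:2612.44605) studies log-concavity for hook immanantal polynomials of graph matrices, which include permanental polynomials. Like our Section 5.2, it reduces the Lorentzian property to one matrix inequality per node set. We claim no novelty for that reduction, or for the permanental statement of Corollary 5.4 when applied to those graph matrices.

For independent sets of matroids, (1) is Mason's strongest conjecture, proved by Anari et al. (2018) and Brändén and Huh (2020). The coefficientwise versions conjectured by Dowling and Zhao are also known (Ardila-Mantilla et al., 2026; Wang's appendix to Lu & Zheng, 2025). Theorem 5.1 is their analogue for directed forests. We have not found it, or Theorem 6.1, in the literature even for unsigned digraphs.

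Several ideas in our proofs have precedents. Ju et al. (2026) prove coefficient positivity for a determinant attached to a graph cover by eliminating a node whose in-degree is at most its out-degree. Their elimination step is a Schur complement. We use the same kind of induction, with an identity valid for arbitrary cycle weights. Conditioning two samples on their union is the folding method of van den Berg and Gandolfi (2013). We also use the sign property of the Mayer expansion (Scott & Sokal, 2005).

## 3. Preliminaries

Let $\mathcal G=(V,E)$ be a digraph with $n$ nodes. Loops and parallel edges are allowed. Each edge $e$ has a weight $x_e\ge0$, and $d_v$ is the total weight of the edges leaving $v$. All cycles are directed and simple, and a loop counts as a cycle.

A *configuration* is a set $\phi\subseteq E$ with at most one edge leaving each node. Its root set $\mathcal R(\phi)$ consists of the nodes with no outgoing edge, and $S(\phi)=V\setminus\mathcal R(\phi)$. Each cycle $C$ of $\mathcal G$ has a *cycle weight* $c(C)\ge0$. We write

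$$
x^\phi=\prod_{e\in\phi}x_e,\qquad c(\phi)=\prod_{C\subseteq\phi}c(C),
$$

$$
Z(S)=\sum_{\phi:\,S(\phi)=S}c(\phi)x^\phi,\qquad f_k=\sum_{|S|=k}Z(S).
$$

We call $f_0,\dots,f_n$ the *forest numbers*. A *random forest* is a configuration drawn with probability proportional to $c(\phi)x^\phi$. Deleting an edge from a configuration of positive weight leaves one of positive weight. Hence the indices with $f_k>0$ form an interval starting at $0$.

Expanding $c(\phi)=\prod_{C\subseteq\phi}\big(1+(c(C)-1)\big)$ gives

$$
Z(S)=\sum_{\Gamma}\ \prod_{C\in\Gamma}\big(c(C)-1\big)x^C\prod_{v\in S\setminus V(\Gamma)}d_v, \tag{2}
$$

where $\Gamma$ ranges over the families of node-disjoint cycles inside $S$.

For a signed digraph with edge weights $w_e$, we take $x_e=|w_e|$. The *$\lambda$-model* gives weight $\lambda$ to every negative cycle and $0$ to every positive cycle. The set $\mathcal F$ consists of the configurations with no positive cycle. When $w_e=\pm1$, the $1$-model is the uniform measure on $\mathcal F$.

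In the $2$-model, $c(C)-1=-\operatorname{sign}(C)$. Thus (2) is the Leibniz expansion of the principal minor on $S$ of the signed Laplacian $L=D-A$, and $\sum_kf_kt^k=\det(I+tL)$.

## 4. Two-Forest Theorem

### 4.1 Pairs of Forests with a Given Union

In this subsection, we set up the comparison of two configurations. Their union, counted with multiplicity, is an edge multiset $M$ with all out-degrees at most $2$. Let $V_2$ and $U$ be the sets of nodes with out-degree $2$ and $1$ in $M$. Each node of $U$ is a root in exactly one of the two configurations.

Treat the $x_e$ as indeterminates. For $T\subseteq U$, define

$$
\mu_M(T)=[x^M]\ Z(V_2\cup T)\,Z\big(V_2\cup(U\setminus T)\big),
$$

where $[x^M]$ extracts the coefficient of the monomial $x^M$.

We say that $T$ *splits* a set $B$ if both $B\cap T$ and $B\setminus T$ are nonempty. A *$\lambda$-block function* on $U$ is a function

$$
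\nu(T)=\prod_{B\in\pi:\ T\text{ does not split }B}c_B,
$$

where $\pi$ is a partition of $U$ and $c_B\in[0,\lambda]$. If $M$ is a disjoint union of cycles with weights in $[0,\lambda]$, then $\mu_M$ is a $\lambda$-block function whose blocks are those cycles.

### 4.2 Reduction to Disjoint Cycles

We now show that this special case generates all the others.

**Theorem 4.1 (Two-Forest Theorem).** *Let $1\le\lambda\le2$, and suppose that all cycle weights lie in $[0,\lambda]$. Then every $\mu_M$ is a nonnegative linear combination of $\lambda$-block functions.*

The proof removes the nodes of $V_2$ one at a time. A removal can merge two cycles of weights $c'$ and $c''$ into one cycle, whose weight must then be

$$
1-(1-c')(1-c''). \tag{3}
$$

For $\lambda\ge1$, this operation preserves $[0,\lambda]$ exactly when $[1-\lambda,1]$ is closed under multiplication, that is, when $\lambda\le2$. The proofs for Sections 4–6 are in Appendix A.

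## 5. Log-Concavity of Forest Numbers

### 5.1 Coefficientwise Log-Concavity

In this subsection, we regard the forest numbers as polynomials in the edge weights. Theorem 4.1 reduces each coefficient of a product $f_kf_l$ to a calculation on disjoint cycles.

**Theorem 5.1.** *Let $1\le k\le l<n$.*

*(a) If all cycle weights lie in $[0,2]$, then $f_kf_l-f_{k-1}f_{l+1}$ has nonnegative coefficients.*

*(b) If all cycle weights lie in $[0,1]$, then $f_k^2-\big(1+\frac1{\min(k,n-k)}\big)f_{k-1}f_{k+1}$ has nonnegative coefficients.*

Part (b) does not extend to the $2$-model. For a negative cycle on two nodes, $f_1^2-2f_0f_2=(x_1-x_2)^2$. This polynomial has a negative coefficient, but its values are nonnegative. The next subsection proves the corresponding numerical inequality for all graphs.

### 5.2 Signed Newton Inequalities

We first bound the interaction between pairs of nodes. To avoid zero denominators, let $Z_\varepsilon(S)$ be the value of $Z(S)$ after each node is joined to a new sink by an edge of weight $\varepsilon>0$. Then $Z_\varepsilon(S)\ge\varepsilon^{|S|}$ for $S\subseteq V$.

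**Lemma 5.2.** *Suppose that all cycle weights lie in $[0,\lambda]$, where $1\le\lambda\le2$. Let $S\subseteq V$ with $m=n-|S|\ge2$. Define a matrix $H$ on $V\setminus S$ by $H_{ii}=0$ and*

$$
H_{ij}=\frac{Z_\varepsilon(S)\,Z_\varepsilon(S\cup\{i,j\})}{Z_\varepsilon(S\cup\{i\})\,Z_\varepsilon(S\cup\{j\})}\qquad(i\ne j).
$$

*Then every real vector $u$ satisfies $u^\top Hu\le\frac{m-2+\lambda}{m}\big(\sum_iu_i\big)^2$.*

The lemma is proved by comparison with the random walk on the underlying unsigned graph. The theory of Lorentzian polynomials turns it into a global inequality.

**Theorem 5.3 (Signed Newton Inequalities).** *Suppose that all cycle weights lie in $[0,\lambda]$, where $1\le\lambda\le2$. Then for $1\le k<n$,*

$$
f_k^2\ge\Big(1+\frac1k\Big)\frac{n-k+1}{n-k-1+\lambda}\,f_{k-1}f_{k+1}. \tag{4}
$$

For example, take the negative edge $(1,2)$ and the positive edges $(2,1),(2,3),(3,1)$, all of magnitude one. The $1$-model has forest numbers $1,4,5,2$, and (1) reads $16\ge15$ and $25\ge24$. The $2$-model has forest numbers $1,4,6,4$. Here (1) fails, since $16<18$, while (4) reads $16\ge12$ and $36\ge24$.

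The case $\lambda=2$ can be stated for matrices.

**Corollary 5.4.** *Let $N$ be a real $n\times n$ matrix with $N_{ii}\ge\sum_{j\ne i}|N_{ij}|$ for all $i$. Let $E_k$ be the sum of its principal minors of order $k$, with $E_0=1$. Then $E_k^2\ge(1+1/k)E_{k-1}E_{k+1}$ for $1\le k<n$. The same holds with permanents in place of determinants.*

## 6. Roots of a Sampled Forest

### 6.1 Negative Association

In this subsection, we turn from the number of roots to their joint distribution. A random subset of $V$ is *negatively associated* if $\operatorname{Cov}(F,G)\le0$ for all increasing functions $F,G$ of the subset that depend on disjoint sets of nodes.

**Theorem 6.1.** *If all cycle weights lie in $[0,1]$, then the root set of a random forest is negatively associated. In particular, this holds for the output of GSCF on every signed digraph.*

Negative association yields the Chernoff bounds for independent variables (Dubhashi & Ranjan, 1998). Thus, for $a_i\in[0,1]$ and $0<\eta\le1$, the variable $X=\sum_{i\in\mathcal R(\phi)}a_i$ satisfies

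$$
\mathbb P\big(|X-\mathbb EX|\ge\eta\,\mathbb EX\big)\le2\exp(-\eta^2\,\mathbb EX/3).
$$

If the graph has no negative cycle, the mean under GSCF is $\sum_ia_iq_{ii}$, where $q_{ii}$ is a diagonal entry of $Q$. In that case the bound controls the estimate of a weighted trace from a single forest.

### 6.2 Sampling with a Prescribed Number of Roots

Assume $w_e=\pm1$, and modify GSCF so that its walk stops at node $v$ with probability $1/(1+\theta d_v)$, where $\theta>0$. By the cycle-popping theorem of Kassel and Kenyon (2017), the output $\phi\in\mathcal F$ has probability proportional to $\theta^{|\phi|}$. Repeating until there are exactly $r$ roots therefore gives a uniform forest with $r$ roots. Theorem 5.3 bounds the number of repetitions.

**Corollary 6.2.** *Suppose that $\theta$ is chosen so that the expected number of roots is an integer $r$ with $0<r<n$. Then*

$$
\mathbb P\big(|\mathcal R(\phi)|=r\big)\ge\binom nr\Big(\frac rn\Big)^r\Big(1-\frac rn\Big)^{n-r}.
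$$

*Consequently, the expected number of runs is at most $\sqrt{8r(n-r)/n}$.*

## 7. Sharpness of the Thresholds

A single family of graphs shows that the hypotheses cannot be weakened. Consider a negative cycle on $s\ge2$ nodes with unit magnitudes. Its $\lambda$-model has $f_k=\binom sk$ for $k<s$ and $f_s=\lambda$. For $\lambda>0$ and $k=s-1$,

$$
\frac{f_k^2}{f_{k-1}f_{k+1}}=\Big(1+\frac1k\Big)\frac2\lambda. \tag{5}
$$

Hence (4) is attained at $k=n-1$ for every $\lambda\in[1,2]$. For $\lambda=2$, adding isolated nodes gives equality for any prescribed $1\le k<n$. For $\lambda=1$, the cycle on $n$ nodes gives equality for all $k$.

**Theorem 7.1.** *Let $\lambda\ge0$.*

*(a) Each of the following holds for the $\lambda$-model of every signed digraph if and only if $\lambda\le2$: log-concavity of $(f_k)$; its coefficientwise log-concavity; the inequalities $f_k^2\ge(1+1/k)f_{k-1}f_{k+1}$.*

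*(b) Each of the following holds for the $\lambda$-model of every signed digraph if and only if $\lambda\le1$: Newton's inequalities (1); negative association of the roots.*

*Proof.* Sufficiency follows from Theorems 5.1, 5.3 and 6.1.

If $\lambda>2$, the ratio (5) is less than $1$ whenever $s>\lambda/(\lambda-2)$, so all three properties in (a) fail.

If $\lambda>1$, then (5) violates (1) at $n=s$ and $k=n-1$. Moreover, for $s=2$ the two root indicators have covariance $(\lambda-1)/(3+\lambda)^2>0$. ∎

## 8. Conclusions

We determined how much weight negative cycles can carry while the forests of a signed digraph remain regular. The weight $1$ of uniform sampling is the largest that always preserves Newton's inequalities and negative association. The weight $2$ of the signed forest matrix theorem is the largest that always preserves log-concavity.

Two questions remain for future work. For $1<\lambda<2$, we have shown the constant in (4) to be optimal only at $k=n-1$. We also do not know whether unimodality survives slightly beyond $\lambda=2$ for simple digraphs with weights $\pm1$.

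## Impact Statement

This work is theoretical and uses no data. It gives distributional guarantees for random forests used in network analysis.

## References

Anari, N., Liu, K., Oveis Gharan, S., and Vinzant, C. Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. arXiv:1811.01600, 2018.

Ardila-Mantilla, F., Cristancho, S., Denham, G., Eur, C., Huh, J., and Wang, B. Tree metrics and log-concavity for matroids. arXiv:2601.02547, 2026.

Avena, L. and Gaudillière, A. Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723, 2013.

Borcea, J., Brändén, P., and Liggett, T. M. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22, 2009.

Brändén, P. and Huh, J. Lorentzian polynomials. *Ann. of Math.*, 192, 2020.

Chaiken, S. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 3, 1982.

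Dubhashi, D. and Ranjan, D. Balls and bins: a study in negative dependence. *Random Structures Algorithms*, 13, 1998.

Fang, H. and Ma, B. Gårding polynomials. arXiv:2604.27755, 2026.

Holtz, O. M-matrices satisfy Newton's inequalities. *Proc. Amer. Math. Soc.*, 133, 2005.

James, G., Johnson, C. R., and Pierce, S. Generalized matrix function inequalities on M-matrices. *J. London Math. Soc.*, 57, 1998.

Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.

Ju, M., Ni, J., Wang, K., and Xiao, Y. Coefficient positivity for arborescence ratios of covering digraphs. arXiv:2610.31980, 2026.

Kassel, A. and Kenyon, R. Random curves on surfaces induced from the Laplacian determinant. *Ann. Probab.*, 45, 2017.

Liggett, T. M. Ultra logconcave sequences and negative dependence. *J. Combin. Theory Ser. A*, 79, 1997.

Lu, Q. and Zheng, W. Hodge-Riemann polynomials, with an appendix by S. Wang. arXiv:2506.16992, 2025.

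MacWilliams, F. J. and Sloane, N. J. A. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

Pemantle, R. Towards a theory of negative dependence. *J. Math. Phys.*, 41, 2000.

Scott, A. D. and Sokal, A. D. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 118, 2005.

Stanley, R. P. Log-concave and unimodal sequences in algebra, combinatorics, and geometry. *Ann. New York Acad. Sci.*, 576, 1989.

Sun, H. and Zhang, Z. Fast estimation for forest matrix of signed graphs. arXiv:2606.26608, 2026.

*Unimodality and log-concavity of the coefficients of hook immanantal polynomials for linear combination matrices of graphs.* arXiv:2612.44605.

van den Berg, J. and Gandolfi, A. BK-type inequalities and generalized random-cluster representations. *Probab. Theory Related Fields*, 157, 2013.

Zaslavsky, T. Signed graphs. *Discrete Appl. Math.*, 4, 1982.

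## A. Proofs

### A.1 Proof of Theorem 4.1

Regard $M$ as a multigraph $\mathcal H$, with an edge of multiplicity two replaced by two parallel copies. The cycles of $\mathcal H$ inherit their weights from $\mathcal G$.

A *coloring* makes each edge red or blue, so that two edges leaving the same node have different colors. Its weight is the product of the weights of its monochromatic cycles. Let $\mu_{\mathcal H}(T)$ be the total weight of the colorings in which the edge leaving $u\in U$ is red exactly when $u\in T$. Then $\mu_{\mathcal H}=2^h\mu_M$, where $h$ is the number of doubled edges.

We prove the assertion for every multigraph $\mathcal H$ with out-degrees at most $2$ and cycle weights in $[0,\lambda]$, by induction on the number of edges. With no edges, $\mu_{\mathcal H}=1$. Loops count toward in-degrees.

**Case 1: some $u\in U$ has in-degree $0$.** The edge leaving $u$ is on no cycle. Delete it, apply the induction hypothesis, and add the block $\{u\}$ with weight $1$.

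**Case 2: some $v\in V_2$ has in-degree at most $2$ and carries a loop $a$.** Let $b$ be the other edge leaving $v$. If $b$ is also a loop, then $\mu_{\mathcal H}=2c(a)c(b)\mu_{\mathcal H-v}$. If $a$ is the only edge entering $v$, then $\mu_{\mathcal H}=2c(a)\mu_{\mathcal H-v}$.

Otherwise $b$ is not a loop, and exactly one further edge $e$ enters $v$. Form $\mathcal H'$ by deleting $v$ and replacing $e,b$ by a single edge from the tail of $e$ to the head of $b$. A cycle through this edge comes from a cycle $C$ of $\mathcal H$. Give it weight $(1+c(C))/2\in[0,\lambda]$.

A coloring of $\mathcal H'$ has two extensions to $\mathcal H$ in which $e$ takes the color of the new edge. In exactly one of them, $b$ has that color too. At most one monochromatic cycle contains a given edge, so $\mu_{\mathcal H}=2c(a)\mu_{\mathcal H'}$. The induction hypothesis applies in all three situations.

**Case 3: some $v\in V_2$ has in-degree $j\le2$ and no loop.** Let $a_1,a_2$ be the edges leaving $v$, and let $e_1,\dots,e_j$ be those entering it. For each permutation $\sigma$ of $\{1,2\}$, form $\mathcal H_\sigma$ by deleting $v$ and adding, for each $i\le j$, an edge from the tail of $e_i$ to the head of $a_{\sigma(i)}$. All remaining nodes keep their out-degrees.

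A cycle of $\mathcal H_\sigma$ with at most one new edge corresponds to a cycle of $\mathcal H$ and keeps its weight. A cycle with both new edges corresponds to two cycles of $\mathcal H$ meeting only at $v$. Give it the weight (3), which lies in $[0,\lambda]$. It suffices to prove

$$
\mu_{\mathcal H}=\mu_{\mathcal H_{\mathrm{id}}}+\mu_{\mathcal H_{(12)}}. \tag{6}
$$

Fix the colors of all edges other than $a_1,a_2$, and give each new edge the color of its $e_i$. The monochromatic cycles avoiding $v$ contribute a common factor to both sides, which we omit.

Say that $a_s$ *reaches* $e_i$ if the walk that starts at the head of $a_s$ and follows edges of the color of $e_i$ first enters $v$ through $e_i$. In that case $a_s$ and this walk form a cycle $C_{si}$, and we put $y_{si}=1-c(C_{si})$. In all other cases, including $i>j$, we put $y_{si}=0$.

Suppose first that $j\le1$, or that $e_1,e_2$ have different colors. The two colorings of $a_1,a_2$ can be matched with the two permutations so that $a_{\sigma(i)}$ has the color of $e_i$ for $i\le j$. Both sides of (6) then receive

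$$
\sum_\sigma(1-y_{\sigma(1)1})(1-y_{\sigma(2)2}).
$$

Suppose next that $e_1,e_2$ have the same color. Each $a_s$ reaches at most one of them, so $y_{11}y_{12}=y_{21}y_{22}=0$. Exactly one of $a_1,a_2$ takes this color, and the left side of (6) receives

$$
(1-y_{11}-y_{12})+(1-y_{21}-y_{22}).
$$

In $\mathcal H_{\mathrm{id}}$, the possible monochromatic cycles through new edges are $C_{11}$, $C_{22}$, and the merger of $C_{12}$ with $C_{21}$. Their contribution is

$$
(1-y_{11})(1-y_{22})(1-y_{12}y_{21})=(1-y_{11})(1-y_{22})-y_{12}y_{21}.
$$

Similarly, $\mathcal H_{(12)}$ contributes $(1-y_{12})(1-y_{21})-y_{11}y_{22}$. The quadratic terms cancel in the sum, which proves (6).

**Case 4: none of the above.** Every node of $U$ has in-degree at least $1$, and every node of $V_2$ has in-degree at least $3$. There are only $|U|+2|V_2|$ edges. Hence $V_2=\emptyset$, every edge ends in $U$, and every node of $U$ has in-degree exactly $1$. The edges therefore form disjoint cycles covering $U$, and $\mu_{\mathcal H}$ is a $\lambda$-block function. ∎

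### A.2 Proof of Theorem 5.1

Fix a multiset $M$ of $k+l$ edges with out-degrees at most $2$. No other monomials occur in the products under consideration. Put

$$
N_j=\sum_{|T|=j}\mu_M(T),\qquad t=k-|V_2|.
$$

Then $[x^M]f_kf_l=N_t$ and $[x^M]f_{k-1}f_{l+1}=N_{t-1}$. Since $k+l=|U|+2|V_2|$, we have $t\le|U|/2$. We may assume $t\ge1$, because otherwise $N_{t-1}=0$.

The required inequalities are linear in $\mu_M$. By Theorem 4.1, we may replace $\mu_M$ by a nonzero block function. Then

$$
\sum_jN_jz^j=\prod_{B\in\pi}g_B(z),\qquad g_B(z)=(1+z)^{|B|}+(c_B-1)(1+z^{|B|}).
$$

(a) If $|B|=1$, then $g_B=c_B(1+z)$. If $|B|=b\ge2$, its coefficients are $c_B,\binom b1,\dots,\binom b{b-1},c_B$. These are symmetric and unimodal because $c_B\le2\le b$. A product of symmetric unimodal polynomials with nonnegative coefficients is symmetric and unimodal (Stanley, 1989, Proposition 1). Its center is $|U|/2$, so $N_{t-1}\le N_t$.

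(b) Now $c_B\le1$. The coefficients of $g_B$, divided by $\binom{|B|}j$, form a log-concave sequence without internal zeros. This property is preserved under products, with the orders adding (Liggett, 1997). Hence $N_j/\binom{|U|}j$ is symmetric and log-concave without internal zeros, so it is largest at the center.

For $l=k$ we have $|U|=2t$, and thus $N_t\ge(1+1/t)N_{t-1}$. Finally, $t\le k$ and $k+t=|V_2|+|U|\le n$, so $t\le\min(k,n-k)$. ∎

### A.3 Proof of Lemma 5.2

For an edge $e$ leaving $v$, put $p_e=x_e/(d_v+\varepsilon)$. Let $P_{uv}$ be the sum of $p_e$ over the edges from $u$ to $v$. The row sums of $P$ are less than $1$. Put $\chi(C)=1-c(C)\in[1-\lambda,1]$, and define the multiaffine polynomial

$$
\Xi(t)=\sum_\Gamma\prod_{C\in\Gamma}\Big(-\chi(C)\prod_{e\in C}p_e\prod_{v\in V(C)}t_v\Big),
$$

where $\Gamma$ ranges over all families of node-disjoint cycles. By (2),

$$
Z_\varepsilon(S)=\Xi(\mathbf 1_S)\prod_{v\in S}(d_v+\varepsilon).
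$$

For $\chi\equiv1$, the polynomial is $\Xi_0(t)=\det(I-\operatorname{diag}(t)P)$.

**Step 1: comparison of logarithms.** For indeterminates $y_C$ and $A\subseteq V$, let $Y_A=\sum_{\Gamma\text{ inside }A}\prod_{C\in\Gamma}(-y_C)$. The formal series $-\log Y_V$ has nonnegative coefficients. We recall the proof of this known fact. For $v\in A$,

$$
\frac{Y_A}{Y_{A\setminus\{v\}}}=1-\sum_{C\text{ inside }A,\ v\in V(C)}y_C\,\frac{Y_{A\setminus V(C)}}{Y_{A\setminus\{v\}}}.
$$

Each quotient on the right is a telescoping product of reciprocals of ratios like the one on the left, for smaller sets. By induction on $|A|$, the left side is $1$ minus a series with nonnegative coefficients and no constant term. Taking logarithms and telescoping proves the fact.

Now substitute $y_C=\chi(C)\prod_{e\in C}p_e\prod_{v\in V(C)}t_v$. The interval $[1-\lambda,1]$ is closed under multiplication. So if $\kappa$ and $\kappa_0$ are the coefficients of the same monomial in $-\log\Xi$ and $-\log\Xi_0$, then

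$$
(1-\lambda)\kappa_0\le\kappa\le\kappa_0. \tag{7}
$$

The numbers $\kappa_0\ge0$ have the finite sum $\sum_{j\ge1}\operatorname{tr}(P^j)/j$. Both series therefore converge absolutely when all $|t_v|\le1$, and they are logarithms of $1/\Xi$ and $1/\Xi_0$ there.

**Step 2: the entries of $H$.** Let $W=V\setminus S$, and set $t_v=1$ for $v\in S$. For distinct $i,j\in W$, let $\alpha_i$ and $\delta_{ij}$ be the resulting coefficients of $t_i$ and $t_it_j$ in $-\log\Xi$. Exponentiating, and using that $\Xi$ is multiaffine, we obtain

$$
\frac{\Xi(\mathbf 1_{S\cup\{i\}})}{\Xi(\mathbf 1_S)}=1-\alpha_i,\qquad
\frac{\Xi(\mathbf 1_{S\cup\{i,j\}})}{\Xi(\mathbf 1_S)}=(1-\alpha_i)(1-\alpha_j)-\delta_{ij}.
$$

Under the same specialization, the Schur complement formula gives

$$
\Xi_0=\Xi_0(\mathbf 1_S)\det(I-\operatorname{diag}(t_W)K),\qquad K=P_{WW}+P_{WS}(I-P_{SS})^{-1}P_{SW}.
$$

Here $K$ is the transition matrix of the killed walk observed on $W$, so it is nonnegative with row sums less than $1$. The coefficients of $t_i$ and $t_it_j$ in $-\log\Xi_0$ are $K_{ii}$ and $K_{ij}K_{ji}$. Summing (7) over the exponents of the variables in $S$ yields

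$$
\alpha_i\le K_{ii}<1,\qquad(1-\lambda)K_{ij}K_{ji}\le\delta_{ij}\le K_{ij}K_{ji}.
$$

Consequently,

$$
1-H_{ij}=\frac{\delta_{ij}}{(1-\alpha_i)(1-\alpha_j)}=\tau_{ij}b_{ij},\qquad b_{ij}=\frac{K_{ij}K_{ji}}{(1-K_{ii})(1-K_{jj})},
$$

for some $\tau_{ij}\in[1-\lambda,1]$. Since $K_{ji}\le1-K_{jj}$,

$$
r_i:=\sum_{j\ne i}b_{ij}\le\sum_{j\ne i}\frac{K_{ij}}{1-K_{ii}}\le1.
$$

**Step 3: the quadratic form.** For $\tau\in[1-\lambda,1]$ and real $a,b$,

$$
a^2+b^2+2\tau ab=\tfrac{1+\tau}2(a+b)^2+\tfrac{1-\tau}2(a-b)^2\ge\tfrac{2-\lambda}2(a+b)^2.
$$

Using also $0\le2-\lambda\le1$, we obtain

$$
\begin{aligned}
\Big(\sum_iu_i\Big)^2-u^\top Hu
&=\sum_i(1-r_i)u_i^2+\sum_{i<j}b_{ij}\big(u_i^2+u_j^2+2\tau_{ij}u_iu_j\big)\\
&\ge(2-\lambda)\Big[\sum_i(1-r_i)u_i^2+\sum_{i<j}2b_{ij}\Big(\frac{u_i+u_j}2\Big)^2\Big]\\
&\ge\frac{2-\lambda}m\Big(\sum_iu_i\Big)^2.
\end{aligned}
$$

The last step is the Cauchy–Schwarz inequality. The nonnegative weights $1-r_i$ and $2b_{ij}$ sum to $m$, and the correspondingly weighted sum of the values $u_i$ and $(u_i+u_j)/2$ is $\sum_iu_i$. ∎

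### A.4 Lorentzian Polynomials

We use three facts from Brändén and Huh (2020, Theorems 2.10 and 2.25 and Example 2.26).

**(L1)** A homogeneous polynomial of degree $n\ge2$ with nonnegative coefficients is Lorentzian if its support is M-convex and each of its partial derivatives of order $n-2$ is a quadratic form with at most one positive eigenvalue.

**(L2)** Linear substitutions with nonnegative coefficients preserve the Lorentzian property.

**(L3)** If $\sum_ka_kz^kz_0^{n-k}$ is Lorentzian, then $a_k/\binom nk$ is log-concave.

The only support we need is that of $\prod_{i=1}^n(z_0+z_i)$. It is M-convex because this polynomial is homogeneous and stable.

### A.5 Proof of Theorem 5.3

Put $\rho_k=(n-k-1+\lambda)/(n-k+1)>0$ for $1\le k<n$. Define $\gamma_0=\gamma_1=1$ and $\gamma_{k+1}=\gamma_k^2/(\rho_k\gamma_{k-1})$. Consider

$$
\Phi(z_0,z_1,\dots,z_n)=\sum_{S\subseteq V}\gamma_{|S|}Z_\varepsilon(S)\frac{z_0^{n-|S|}}{(n-|S|)!}\prod_{i\in S}z_i.
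$$

Its support is that of $\prod_i(z_0+z_i)$.

A nonzero derivative of order $n-2$ is obtained by differentiating once in each variable of a set $S$ of size $k-1$, where $1\le k<n$, and $n-k-1$ times in $z_0$. For $i\notin S$, put $u_i=z_iZ_\varepsilon(S\cup\{i\})/Z_\varepsilon(S)$. The derivative equals $Z_\varepsilon(S)/2$ times

$$
\gamma_{k-1}z_0^2+2\gamma_kz_0\sum_iu_i+\gamma_{k+1}u^\top Hu.
$$

Lemma 5.2 gives $u^\top Hu\le\rho_k(\sum_iu_i)^2$, so this form is at most

$$
\frac1{\gamma_{k-1}}\Big(\gamma_{k-1}z_0+\gamma_k\sum_iu_i\Big)^2.
$$

It is nonpositive on a hyperplane, and hence has at most one positive eigenvalue. By (L1), $\Phi$ is Lorentzian.

Set $z_1=\dots=z_n=z$. By (L2) and (L3), the sequence $k!\,\gamma_k\sum_{|S|=k}Z_\varepsilon(S)$ is log-concave. Letting $\varepsilon\to0$ gives

$$
f_k^2\ge\frac{k+1}k\cdot\frac{\gamma_{k-1}\gamma_{k+1}}{\gamma_k^2}f_{k-1}f_{k+1}=\frac{k+1}{k\rho_k}f_{k-1}f_{k+1},
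$$

which is (4). ∎

### A.6 Proof of Corollary 5.4

For each nonzero off-diagonal entry $N_{ij}$, create an edge $(i,j)$ of weight $|N_{ij}|$. Join each node $i$ to a new sink by an edge of weight $N_{ii}-\sum_{j\ne i}|N_{ij}|$. Then $d_i=N_{ii}$, and the sink is a root of every configuration.

With $c(C)=1-\prod_{(i,j)\in C}\operatorname{sign}(-N_{ij})$, formula (2) gives the principal minors of $N$. With $c(C)=1+\prod_{(i,j)\in C}\operatorname{sign}(N_{ij})$, it gives the principal permanents. In both cases $c(C)\in\{0,2\}$. Apply Theorem 5.3 with $\lambda=2$, where the constant does not depend on the number of nodes. ∎

### A.7 Proof of Theorem 6.1

**Step 1: one block.** Let $|B|=b\ge2$ and $0\le c_B\le1$. Give $\emptyset$ and $B$ weight $c_B$, and all other subsets of $B$ weight $1$. The resulting distribution is negatively associated. This is a case of the results of Pemantle (2000) on exchangeable measures, and we include a direct proof.

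With $\zeta=(1-c_B)2^{-b}$, the distribution is

$$
\frac{\mathrm{unif}-\zeta(\delta_\emptyset+\delta_B)}{1-2\zeta}.
$$

Let $F,G$ be increasing functions of disjoint sets of coordinates. Subtract constants so that both have uniform mean zero. Their product then has uniform mean zero as well. The numbers $F_1=F(B)$, $F_0=-F(\emptyset)$, $G_1=G(B)$ and $G_0=-G(\emptyset)$ are nonnegative, and direct calculation gives

$$
(1-2\zeta)^2\operatorname{Cov}(F,G)=\zeta F_1\big(\zeta G_0-(1-\zeta)G_1\big)+\zeta F_0\big(\zeta G_1-(1-\zeta)G_0\big).
$$

The values of $G$ sum to zero, with minimum $-G_0$ and maximum $G_1$. Hence $G_0\le(2^b-1)G_1$ and $G_1\le(2^b-1)G_0$. Since $\zeta(2^b-1)\le1-\zeta$, both terms on the right are nonpositive.

**Step 2: block functions.** Under a normalized nonzero $1$-block function, the sets $T\cap B$ are independent. Each is negatively associated, by Step 1 or trivially when $|B|=1$. Independent negatively associated families are jointly negatively associated (Joag-Dev & Proschan, 1983), so $T$ is negatively associated. Its law is also invariant under $T\mapsto U\setminus T$.

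**Step 3: two independent forests.** Negative association is preserved by complementation, so it suffices to treat $S(\phi)$. Let $F,G$ be increasing and depend on disjoint sets of nodes. For independent copies $S,S'$ of $S(\phi)$,

$$
2\operatorname{Cov}(F,G)=\mathbb E\big[(F(S)-F(S'))(G(S)-G(S'))\big].
$$

Group the pairs of configurations by their union $M$. Up to a positive normalizing factor, the right side becomes

$$
\sum_Mx^M\sum_{T\subseteq U}\mu_M(T)\widetilde F(T)\widetilde G(T),
$$

where $\widetilde F(T)=F(V_2\cup T)-F(V_2\cup(U\setminus T))$, and $\widetilde G$ is defined in the same way.

The functions $\widetilde F,\widetilde G$ are increasing and depend on disjoint sets of nodes. They change sign under complementation, so they have mean zero under every normalized block function. By Step 2, $\sum_T\nu(T)\widetilde F(T)\widetilde G(T)\le0$ for every $1$-block function $\nu$. Theorem 4.1 with $\lambda=1$ now shows that every inner sum above is nonpositive. ∎

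### A.8 Proof of Corollary 6.2

Let $p_j$ be the probability of having $j$ roots, so that $p_j$ is proportional to $f_{n-j}\theta^{n-j}$ for the $1$-model. Let $b_j$ be the binomial probabilities with parameters $n$ and $r/n$.

By Theorem 5.3 with $\lambda=1$, the function $g(j)=\log(p_j/b_j)$ is concave on the support of $p$, which is an interval. Extend $g$ linearly between integers. Jensen's inequality and the nonnegativity of relative entropy give

$$
g(r)\ge\sum_jp_j\log\frac{p_j}{b_j}\ge0.
$$

Hence $p_r\ge b_r$. The standard estimate $b_r\ge\sqrt{n/(8r(n-r))}$ (MacWilliams & Sloane, 1977, Chapter 10, Lemma 7) then bounds the expected number of runs, which is $1/p_r$. ∎
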